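\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mc}{\mathcal}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nt}{\widetilde{\mathcal{N}}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tp}{^{\mathsf{T}}}

\title{A Converse to Linear Reciprocity in\\ Linear Deterministic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raja, Prabhakaran and Viswanath showed that unicast rates achieved by linear coding on a linear deterministic network are also achieved on its reciprocal. We show that this guarantee cannot be extended to any other rates. Given any network, we construct a larger one over the same field, with many copies of each flow. When copies are given equal rates, it has the same capacity region and the same linear region as the given network, while the Shannon capacity region of its reciprocal is within $\epsilon$ of the linear region. Shift networks are mapped to shift networks. We also find the exact worst case for single-hop networks whose users form $h$ classes with no interference inside a class. Reversal costs at most a factor $h$, and this is best possible when the prime field may be large and the gain matrices are general. In particular, a one-to-many interference channel can be almost free of interference while time sharing is almost optimal on its many-to-one reciprocal. The main tool is the entropic polynomial Freiman--Ruzsa theorem.
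\end{abstract}

\section{Introduction}\label{sec:intro}

We study $n$ unicast flows in a linear deterministic network $\N$ \cite{ADT}. Nodes send and receive vectors in $\F_p^q$, where $p$ is prime, and at time $t$ node $w$ hears
\begin{equation}
y_w[t]=\sum_{v} G_{vw}\,x_v[t]. \label{eq:model}
\end{equation}
In a \emph{shift} network, each gain $G_{vw}$ is a power of the $q\times q$ down-shift matrix. The \emph{reciprocal} $\N'$ has all edges reversed, all gains transposed, and the two ends of every flow exchanged.

A network and its reciprocal often have the same capacity. Two well-known pairs are:
\begin{itemize}
\item the one-to-many and many-to-one shift interference channels, which have the same capacity region \cite{BPT}; and
\item the two-user interference channels with source cooperation and with destination cooperation, whose Gaussian sum capacities agree to within a constant \cite{PV}.
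\end{itemize}
Raja, Prabhakaran and Viswanath \cite{RPV} gave a general reason for such coincidences: a linear code for $\N$, transposed and run backwards, is a linear code for $\N'$. Linear codes do not always achieve capacity \cite{DFZ,BKL}, however, and \cite{KRV} records reciprocity of capacity as unresolved. For wireline networks, Dougherty and Zeger \cite{DZ} and Riis \cite{Riis} gave solvable networks whose reverses are not solvable. Those results concern exact solvability rather than capacity regions.

An isolated counterexample, even for capacity, would leave room to improve \cite{RPV}. Codes of low degree might still be reversible, or some part of every nonlinear gain might always survive. Our main result excludes this: \emph{after the flows are replicated, any network can be rewired so that its capacity is unchanged, while the capacity of its reciprocal falls to within $\epsilon$ of what linear codes achieve.} Thus every gap between nonlinear and linear coding is also a gap of almost the same size between some network and its reciprocal. The rewired network is very large, and we do not determine the worst gap for a given number of flows.

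The construction rests on one asymmetry. Suppose that several nodes hear the same signal. One of them sends a function of it, and the others send the negative of that function to places where it is not wanted. The unwanted signals cancel, whatever the function is. In the reciprocal, the same nodes hear $z+a_1+\dots+a_m$, $a_1,\dots,a_m$, and their outputs are added. They must therefore compute on additive shares of $z$, and we show that this is essentially possible only for linear maps. The masks $a_r$ are the traffic of other copies of the network, so the code designer controls them. A coloring argument finds a copy in which they are nevertheless rich enough.

Several ingredients are borrowed. Checking additivity on random shares is the idea of the linearity test of \cite{BLR}, and the coloring argument adapts Zykov's construction \cite{Zykov}. The passage from entropies to subspaces uses the theorem of Gowers, Green, Manners and Tao \cite{GGMT1,GGMT2}, which has been applied to Reed--Muller codes in \cite{ASSV}. One of our examples aligns interference in the digits of an integer, as in \cite{BPT,EO}.

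Section~\ref{sec:LDN} states the main theorem. Section~\ref{sec:sums} collects facts about sums of independent signals, and Section~\ref{sec:masked} proves the theorem. Section~\ref{sec:special} treats single-hop channels, where a simpler construction gives the exact worst-case loss. Two lemmas are proved in the appendix.

\section{Main Results}\label{sec:main}

\subsection{Linear deterministic network}\label{sec:LDN}

Logarithms are to base $p$. Flow $k$ has a source $\mc S_k$ and a destination $\mc D_k\ne\mc S_k$. The graph may have cycles, and a node may play several roles.

In a code of length $T$, the messages $W_k\in\F_p^{\ell_k}$ are independent and uniform, and the rates are $\ell_k/T$. Each $x_v[t]$ is a function of $y_v[1],\dots,y_v[t-1]$ and of the messages originating at $v$. A destination decodes from what it has heard and from the messages originating there. An error probability below $1/2$ forces $\ell_k\le qT$.

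The \emph{capacity region} $\mc C(\N)$ is the closure of the set of rate vectors achievable with vanishing average error probability. The \emph{linear region} $\mc L(\N)$ is the closure of the set of rate vectors of error-free $\F_p$-linear codes of any length. Both are compact and closed under decreasing a coordinate. Theorem~1 of \cite{RPV} states that
\begin{equation}
\mc L(\N')=\mc L(\N). \label{eq:RPV}
\end{equation}

We write $\mc L(\N)^{\epsilon}$ for the set of $R\ge 0$ such that $R\le R^*+(\epsilon,\dots,\epsilon)$ for some $R^*\in\mc L(\N)$. Suppose that the flows of a network are divided into types $1,\dots,n$. Then $\overline{\mc C}$ denotes the set of $R\in\mathbb R^n_+$ such that giving rate $R_k$ to every flow of type $k$ yields a point of its capacity region. The set $\overline{\mc L}$ is defined likewise.

\begin{theorem}\label{thm:main}
Let $\N$ be a linear deterministic network over $\F_p$ with $n$ unicast flows, and let $\epsilon>0$. There is a finite network $\Nt$ over $\F_p$, whose unicast flows are divided into $n$ types, such that
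\begin{gather}
\overline{\mc C}(\Nt)=\mc C(\N),\qquad \overline{\mc L}(\Nt)=\mc L(\N), \label{eq:fwd}\\
\mc L(\N)\subseteq\overline{\mc C}(\Nt')\subseteq\mc L(\N)^{\epsilon}. \label{eq:rev}
\end{gather}
If $\N$ is a shift network, then so is $\Nt$.
\end{theorem}

The upper bound in \eqref{eq:rev} applies to all codes, of all lengths. It follows that a natural class of codes is reversible only if it gains nothing over linear coding. Let $\mathfrak F$ be a family of maps between $\F_p$-vector spaces. Assume that it contains the linear maps, and that it is closed under direct sums and under composition with linear maps on either side. Examples are the polynomial maps of degree at most $d$, and the family of all maps. Let $\mc C_{\mathfrak F}(\N)$ be the region achieved by codes whose encoders and decoders lie in $\mathfrak F$.

\begin{corollary}\label{cor:max}
For any such family and any $\lambda\ge1$, the following are equivalent:
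\begin{itemize}
\item[(a)] $\mc C_{\mathfrak F}(\N)\subseteq\lambda\,\mc C(\N')$ for every network $\N$ over $\F_p$;
\item[(b)] $\mc C_{\mathfrak F}(\N)\subseteq\lambda\,\mc L(\N)$ for every network $\N$ over $\F_p$.
\end{itemize}
The same holds if both statements are restricted to shift networks.
\end{corollary}

\subsection{Sums of independent signals}\label{sec:sums}

For random vectors $X,Y$ in the same space, put
\[
\Delta(X;Y)=H(X+Y)-H(Y)=I(X;X+Y).
\]
Inside $\Delta$, all the variables are taken to be independent, so that only their distributions matter. For any linear map $G$,
\begin{align}
\Delta(X;Y+Z)&\le\Delta(X;Y), \label{eq:p1}\\
\Delta(GX;GY)&\le\Delta(X;Y), \label{eq:p2}\\
\Delta(X+Z;Y)&\le\Delta(X;Y)+\Delta(Z;Y), \label{eq:p3}\\
\Delta(X;Z)&\le\Delta(X;Y)+\Delta(Y;Z). \label{eq:p4}
\end{align}
These are standard. The first two are data processing. For the others, use the identity $\Delta(X+Y;Z)=\Delta(Y;Z)+\Delta(X;Y+Z)$, together with \eqref{eq:p1} and $\Delta(X;Z)\le\Delta(X+Y;Z)$.

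Let $U_V$ be uniform on a subspace $V$. Then
\[
\Delta(X;U_V)=H(X \bmod V)\ge H(X)-\dim V .
\]
A sum of many independent signals acts as uniform noise on a subspace that nearly contains one of them, up to translation.

\begin{lemma}\label{lem:sum}
For every prime $p$ and $\delta>0$ there is an $m=m(p,\delta)$ with the following property. If $X_1,\dots,X_m$ are independent random vectors in an $\F_p$-space of dimension $M$, then there are an index $r$ and a subspace $V$ with
\[
H(X_r\bmod V)\le\delta M,\quad \Delta(U_V;X_1+\dots+X_m)\le\delta M .
\]
\end{lemma}

The proof is in the appendix. It is essential that $m$ does not depend on $M$. The next lemma turns subspaces into a linear code.

\begin{lemma}\label{lem:code}
Consider a channel with inputs $x_1,\dots,x_n$ and outputs $\sum_l\Gamma_{lk}x_l$, $1\le k\le n$, where the $\Gamma_{lk}$ are linear. Let $V_l$ be a subspace of the $l$th input space, and put
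\[
J_k=\sum_{l\ne k}\Gamma_{lk}V_l,\qquad \rho_k=\dim(\Gamma_{kk}V_k+J_k)-\dim J_k .
\]
Then an error-free linear code carries $\rho_k$ symbols from input $k$ to output $k$, for all $k$ at once. Moreover, for any random vectors $X$ and $Z_l$,
\begin{multline*}
\Delta\Big(\Gamma_{kk}X;\sum_{l\ne k}\Gamma_{lk}Z_l\Big)\\
\le\rho_k+H(X\bmod V_k)+\sum_{l\ne k}\Delta(U_{V_l};Z_l).
\end{multline*}
\end{lemma}

\begin{proof}
Let input $k$ use a $\rho_k$-dimensional subspace of $V_k$ on which $\Gamma_{kk}$ is injective modulo $J_k$. The interference lies in $J_k$, so this is the required code.

For the inequality, apply \eqref{eq:p4} twice, passing through $\Gamma_{kk}U_{V_k}$ and then through $\sum_{l\ne k}\Gamma_{lk}U_{V_l}$. The first of the three resulting terms is at most $H(X\bmod V_k)$ by \eqref{eq:p2}. The second equals $\rho_k$. The third is at most $\sum_{l\ne k}\Delta(U_{V_l};Z_l)$ by \eqref{eq:p3}, \eqref{eq:p1} and \eqref{eq:p2}.
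\end{proof}

In a network with cycles, the linear maps that we extract must respect time. A map $g$ on sequences $a=(a[1],\dots,a[T])$ of vectors is \emph{strictly causal} if $g(a)[t]$ depends only on $a[1],\dots,a[t-1]$.

\begin{lemma}\label{lem:causal}
Let $a$ be a random sequence, let $g$ be strictly causal, and let $V$ be a subspace of the space of pairs of sequences $(a,b)$. There are a strictly causal linear map $\Lambda$ and a subspace $V_0\subseteq V$, contained in the graph of $\Lambda$, such that
\[
\dim V_0\ge H(a)-H\big((a,g(a))\bmod V\big).
\]
\end{lemma}

\begin{proof}
List the scalar coordinates in the order $b[1],a[1],b[2],a[2],\dots$. Call a coordinate \emph{free} if, on $V$, it is not a linear combination of earlier ones. The free coordinates parametrize $V$, and every other coordinate is a combination of earlier free ones. Let $V_0$ be the subspace of $V$ on which all free $b$-coordinates vanish. Its dimension is the number of free $a$-coordinates. On $V_0$, each $b[t]$ is a linear function of $a[1],\dots,a[t-1]$, and these functions define $\Lambda$.

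The pair $(a,g(a))$ can be rebuilt, in the listed order, from its coset modulo $V$ and its free $a$-coordinates. Indeed, each $b$-coordinate is given by $g$, and each remaining $a$-coordinate is fixed by the coset and the earlier coordinates. The bound follows.
\end{proof}

\subsection{Masked linear deterministic network}\label{sec:masked}

We build $\Nt$ in three steps.

\smallskip\noindent\emph{Terminals.}
Lengthen all signal vectors to $Q=(n+2)q$, and view them as blocks $0,1,\dots,n+1$ of length $q$. Replace each gain by the matrix that applies it to block $0$ and delivers the result in block $n+1$. Let $E$ be the matrix that moves block $0$ to block $n+1$ and discards the rest. For each $k$, add nodes $s_k,b_k,d_k$ and edges
\[
s_k\xrightarrow{\;I\;}\mc S_k,\qquad \mc D_k\xrightarrow{\;I\;}b_k\xrightarrow{\;E\;}d_k ,
\]
and let flow $k$ run from $s_k$ to $d_k$.

Call this network $\N^+$. From now on $G_{vw}$ denotes its gains. They are shift matrices if those of $\N$ are. The nodes other than the $s_k$ and $d_k$ are called \emph{relays}, and they form the set $\mc R$. Since $\mc S_k$ can simulate $s_k$, and $\mc D_k$ can simulate $b_k$ and $d_k$,
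\begin{equation}
\mc C(\N^+)\subseteq\mc C(\N),\qquad \mc L(\N^+)\subseteq\mc L(\N). \label{eq:plus}
\end{equation}

\smallskip\noindent\emph{Cells.}
Let $\mc A=\mc R\sqcup\{1,\dots,n\}$ be a set of labels. A \emph{hierarchy} is a finite acyclic digraph, whose vertices we call \emph{cells}, with each arc labeled by an element of $\mc A$. Arcs point from parents to children, and a cell counts as its own descendant. We require that distinct children of a cell have no common descendant. Hence there is at most one directed path between any two cells.

\begin{lemma}\label{lem:color}
For all $m$ and $\kappa$ there is a hierarchy with the following property. In every coloring of its cells with at most $\kappa$ colors, some cell has, for each label, at least $m$ children with that label and with its own color.
\end{lemma}

This is proved in the appendix. We fix the hierarchy given by
\begin{gather*}
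\delta=\frac{\epsilon}{(3|\mc R|+n+2)Q},\qquad m=m(p,\delta/2),\\
\kappa=(\lfloor1/\delta\rfloor+1)^{|\mc A|}.
\end{gather*}
Let $\Ch_\alpha(c)$ be the set of children of $c$ with label $\alpha$. Let $\mc T_\alpha(c)$ be the set of cells reachable from $c$ along arcs labeled $\alpha$, including $c$. Thus
\begin{equation}
\mc T_\alpha(c)=\{c\}\sqcup\bigsqcup_{e\in\Ch_\alpha(c)}\mc T_\alpha(e). \label{eq:tree}
\end{equation}

\smallskip\noindent\emph{Links.}
Each cell $c$ contains nodes $(s_k,c)$ and $(d_k,c)$, which carry a flow of type $k$. For each relay $v$, it contains a \emph{main node} $(v,c)$ and one \emph{helper} $(v,c,e)$ for each $e\in\Ch_v(c)$. These are the \emph{copies} of $v$ in $c$.

The main node $(v,c)$ \emph{reaches} the cells in $\mc T_v(c)$, and the helper $(v,c,e)$ reaches those in $\mc T_v(e)$. Let $\hat x_v(f)$ be the sum of the transmissions of all copies of $v$ that reach the cell $f$. Put $\hat x_{s_k}(f)=x_{(s_k,f)}$. In $\Nt$, every copy of a relay $w$ in $f$ hears
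\begin{equation}
\sum_v G_{vw}\,\hat x_v(f), \label{eq:relayhears}
\end{equation}
the destination $(d_k,f)$ hears
\begin{equation}
E\hat x_{b_k}(f)+\sum_{c\ne f:\;f\in\mc T_k(c)}E\big(\hat x_{b_k}(c)+x_{(s_k,c)}\big), \label{eq:desthears}
\end{equation}
and the sources hear nothing. Because paths in the hierarchy are unique, no transmission occurs twice in these expressions. Every nonzero gain of $\Nt$ is therefore a gain of $\N^+$, which proves the assertion about shift networks.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:main} (forward direction):}
All copies of a relay in a cell hear the same signal. Each helper can therefore send the negative of what its main node sends. By \eqref{eq:tree}, we then have $\hat x_v(f)=x_{(v,f)}$.

Take any code of length $T$ for $\N$. We run it $F$ times in every cell, using $F+3$ frames of $T$ slots. For $1\le j\le F$, the $j$th run proceeds as follows.
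\begin{itemize}
\item In frame $j$, $s_k$ passes its message to $\mc S_k$ in block $k$.
\item In frame $j+1$, the nodes of $\N$ run the code, sending in block $0$ and listening in block $n+1$.
\item In frame $j+2$, $\mc D_k$ passes its estimate to $b_k$ in block $k$.
\item In frame $j+3$, $b_k$ sends the estimate in block $0$, and $s_k$ sends the negative of the message in block $0$.
\end{itemize}
All unused symbols are zero. If every estimate is correct, the sum in \eqref{eq:desthears} vanishes and every destination hears its message. The rates are multiplied by $F/(F+3)$. The error probability is multiplied by at most $F$ times the number of cells. Linear codes remain linear. Letting $T\to\infty$ and then $F\to\infty$ gives the inclusions $\supseteq$ in \eqref{eq:fwd}.

Conversely, consider a cell with no parent. Its main nodes and terminals hear only one another, and they form a copy of $\N^+$. With \eqref{eq:plus}, this completes the proof of \eqref{eq:fwd}. The first inclusion in \eqref{eq:rev} follows by applying \eqref{eq:RPV} to $\Nt$. \hfill$\Box$

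\medskip\noindent\emph{Proof of Theorem~\ref{thm:main} (reverse direction):}
In $\Nt'$, the flows run from $(d_k,c)$ to $(s_k,c)$. Let $\bar x_w(c)$ be the sum of the transmissions of the copies of $w$ in $c$. Define
\begin{align}
u_k(c)&=E\tp x_{(d_k,c)}+\sum_{e\in\Ch_k(c)}u_k(e), \label{eq:u}\\
z_v(c)&=\begin{cases}u_k(c)&\text{if }v=b_k,\\[2pt]
\sum_{w\in\mc R}G_{vw}\tp\,\bar x_w(c)&\text{for other relays }v,\end{cases} \label{eq:z}\\
y_v(c)&=z_v(c)+\sum_{e\in\Ch_v(c)}y_v(e). \label{eq:y}
\end{align}
Transposing \eqref{eq:relayhears} and \eqref{eq:desthears}, and using \eqref{eq:tree}, we find that in $\Nt'$:
\begin{itemize}
\item the main node $(v,c)$ hears $y_v(c)$;
\item the helper $(v,c,e)$ hears $y_v(e)$;
\item $(s_k,c)$ hears $\bar x_{\mc S_k}(c)+\sum_{e\in\Ch_k(c)}u_k(e)$;
\item $(d_k,c)$ hears nothing.
\end{itemize}

Fix a code of length $T$ for $\Nt'$ with error probability $\eta$, in which every flow of type $k$ has rate at least $R_k$. From now on each signal stands for its whole sequence of $T$ values, a vector of dimension $M=QT$. The signals of a cell depend only on the messages of its descendants. Consequently, the messages of a cell and the signals of its distinct children are mutually independent.

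\smallskip\noindent\emph{Step 1: Choosing a cell.}
Color the cell $c$ by the integer parts of the numbers $H(y_v(c))/(\delta M)$, $v\in\mc R$, and $H(u_k(c))/(\delta M)$, $1\le k\le n$. There are at most $\kappa$ colors. Fix the cell $c$ given by Lemma~\ref{lem:color}, and omit it from the notation. For each $v$ and each $k$, there are $m$ \emph{good} children $e$, with label $v$ or $k$ respectively, such that
\begin{equation}
\begin{aligned}
H(y_v(e))&\ge H(y_v)-\delta M,\\ H(u_k(e))&\ge H(u_k)-\delta M.
\end{aligned}\label{eq:good}
\end{equation}

\smallskip\noindent\emph{Step 2: Each relay acts as a linear map plus noise.}
Fix $v$. The main node applies a strictly causal map $g$ to its input, and the helper $(v,c,e)$ applies a strictly causal map $g_e$. Put
\[
\xi_e=\big(y_v(e),\,g_e(y_v(e))\big),\qquad (A_v,B_v)=\sum_{e\in\Ch_v(c)}\xi_e .
\]
Then $y_v=z_v+A_v$ and $\bar x_v=g(y_v)+B_v$.

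Apply Lemma~\ref{lem:sum}, in dimension $2M$, to the vectors $\xi_e$ of the good children. Use \eqref{eq:p1} to include the other children in the sum. We obtain a good child $e$ and a subspace $V$ with
\[
H(\xi_e\bmod V)\le\delta M,\qquad \Delta\big(U_V;(A_v,B_v)\big)\le\delta M.
\]
By Lemma~\ref{lem:causal} and \eqref{eq:good}, there are a strictly causal linear map $\Lambda_v$ and a subspace $V_0\subseteq V$ of its graph with $\dim V_0\ge H(y_v)-2\delta M$. The vector $B_v-\Lambda_vA_v$ is a function of $(A_v,B_v)\bmod V_0$. Hence
\begin{align*}
H(A_v,B_v)+\delta M&\ge H\big((A_v,B_v)+U_V\big)\\
&\ge H\big((A_v,B_v)+U_{V_0}\big)\\
&\ge\dim V_0+H(B_v-\Lambda_vA_v).
\end{align*}
Define $\nu_v=(y_v,\;B_v-\Lambda_vA_v)$. We have shown that
\begin{equation}
H(\nu_v)\le H(A_v,B_v)+3\delta M. \label{eq:nu}
\end{equation}
Moreover,
\begin{equation}
\bar x_v=-\Lambda_vz_v+\big[g(y_v)+\Lambda_vy_v+(B_v-\Lambda_vA_v)\big], \label{eq:lin}
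\end{equation}
and the bracket is a function of $\nu_v$.

\smallskip\noindent\emph{Step 3: The noise is almost independent of the inputs.}
Write $u=(u_k)_k$ and $\nu=(\nu_v)_v$. Equations \eqref{eq:z} and \eqref{eq:lin} describe the network $(\N^+)'$ in which $b_k$ hears $u_k$, and each relay $v$ applies $-\Lambda_v$ and adds a function of $\nu_v$. Since the $\Lambda_v$ are strictly causal, these equations can be solved one time slot after another. So each $z_v$ and $\bar x_v$ is a linear function of $u$ plus a function of $\nu$. In particular,
\begin{equation}
\bar x_{\mc S_k}=Y_k+\psi_k(\nu),\qquad Y_k=\sum_l\Gamma_{lk}u_l, \label{eq:transfer}
\end{equation}
where the $\Gamma_{lk}$ are the transfer matrices of $(\N^+)'$ under the relay maps $-\Lambda_v$.

It also follows that $(u,\nu)$ determines every $A_v=y_v-z_v$, and hence every $B_v$. The pairs $(A_v,B_v)$ are independent of one another and of $u$, because they come from distinct children. Thus $H(\nu\mid u)\ge\sum_vH(A_v,B_v)$, and \eqref{eq:nu} gives
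\begin{equation}
I(u;\nu)\le3|\mc R|\,\delta M. \label{eq:indep}
\end{equation}

\smallskip\noindent\emph{Step 4: The inputs are almost uniform on subspaces.}
Fix $k$. Apply Lemma~\ref{lem:sum} to the signals $u_k(e)$ of the good children, inside the space of sequences with values in the range of $E\tp$. By \eqref{eq:u} and \eqref{eq:p1}, we obtain a subspace $V_k$ of that space and a good child $e$ with
\begin{equation}
\Delta(U_{V_k};u_k)\le\delta M \label{eq:in1}
\end{equation}
and $\dim V_k\ge H(u_k(e))-\delta M\ge H(u_k)-2\delta M$. Therefore
\begin{equation}
H(u_k\bmod V_k)=H(u_k+U_{V_k})-\dim V_k\le3\delta M. \label{eq:in2}
\end{equation}

\smallskip\noindent\emph{Step 5: Extracting a linear code.}
Let $W_k$ be the message of $(d_k,c)$. Let $\theta_k=\sum_{e\in\Ch_k(c)}u_k(e)$, which is independent of $W_k$. The destination hears $\bar x_{\mc S_k}+\theta_k$, so Fano's inequality gives
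\begin{align*}
(1-\eta)R_kT-1&\le I(W_k;\bar x_{\mc S_k}\mid\theta_k)\\
&\le I(W_k,\theta_k;\bar x_{\mc S_k})=I(u_k;\bar x_{\mc S_k}).
\end{align*}
The equality holds because $\bar x_{\mc S_k}$ is a function of $u$ and the pairs $(A_v,B_v)$. Among these, $u_k$ is a function of $(W_k,\theta_k)$, and the others are jointly independent of $(W_k,\theta_k)$. Next, by \eqref{eq:transfer},
\begin{align*}
I(u_k;\bar x_{\mc S_k})&\le I(u_k;Y_k)+I(u_k;\nu\mid Y_k)\\
&\le I(u_k;Y_k)+I(u;\nu).
\end{align*}
The $u_l$ are independent, so Lemma~\ref{lem:code} with \eqref{eq:in1} and \eqref{eq:in2} gives $I(u_k;Y_k)\le\rho_k+(n+2)\delta M$. Using \eqref{eq:indep} and the choice of $\delta$, we conclude that
\[
(1-\eta)R_k-1/T\le\rho_k/T+\epsilon\qquad\text{for all }k.
\]

In $(\N^+)'$, the source $d_k$ can make $b_k$ hear any vector of $V_k$. Thus the code of Lemma~\ref{lem:code}, together with the relay maps $-\Lambda_v$, is a linear code for $(\N^+)'$ with rates $\rho_k/T$. By \eqref{eq:RPV} and \eqref{eq:plus}, this rate vector lies in $\mc L(\N)$. Let $T\to\infty$ and $\eta\to0$. Since $\mc L(\N)$ is compact, $R\in\mc L(\N)^\epsilon$. \hfill$\Box$

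\medskip\noindent\emph{Proof of Corollary~\ref{cor:max}:}
By \eqref{eq:RPV}, (b) implies (a). Assume (a), and let $R\in\mc C_{\mathfrak F}(\N)$. The forward code for $\Nt$ uses only direct sums of the original maps, composed with linear maps. So it lies in $\mathfrak F$. Applying (a) to $\Nt$ gives $R/\lambda\in\overline{\mc C}(\Nt')\subseteq\mc L(\N)^\epsilon$. This holds for every $\epsilon>0$, so $R/\lambda\in\mc L(\N)$. \hfill$\Box$

\subsection{Some special cases}\label{sec:special}

\noindent\emph{One-to-many and tree channels:}
In a \emph{tree channel}, the users are the vertices of a rooted tree, and each has its own transmitter and receiver. There are no relays. A receiver hears only its own transmitter and those of its ancestors. A tree with two levels is a one-to-many interference channel, and its reciprocal is a many-to-one channel.

For these channels it is enough to duplicate users. Let $\N[m]$ be obtained by working down from the root and replacing each subtree rooted at a child by $m$ copies of it. The gains are inherited, and the copies of user $k$ have type $k$. The number of levels does not change.

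\begin{theorem}\label{thm:tree}
Let $\N$ be a tree channel over $\F_p$ with $n$ users, let $\epsilon>0$, and let $m=m(p,\epsilon/(nq))$. Then $\overline{\mc C}(\N[m])=\mc C(\N)$ and
\[
\mc L(\N)\subseteq\overline{\mc C}(\N[m]')\subseteq\mc L(\N)^\epsilon .
\]
\end{theorem}

\begin{proof}
Each receiver of $\N[m]$ hears exactly one copy of each of its ancestors. So all copies can use a given code for $\N$. Also, $\N[m]$ contains a copy of $\N$ that hears nothing from outside. This proves the equality and, with \eqref{eq:RPV}, the first inclusion.

Now fix a code of length $T$ and error probability $\eta$ for $\N[m]'$, and put $\delta=\epsilon/(nq)$. We select one copy of each user $l$, with input $X_l$, working down from the root. For the root, let $V_l$ be the whole input space and let $Z_l$ be uniform on it. For any other user $l$, consider the $m$ copies of $l$ below the selected copy of its parent. Let $Z_l$ be the sum of their inputs. Lemma~\ref{lem:sum} gives one of these copies, which we select, and a subspace $V_l$ with
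\[
H(X_l\bmod V_l)\le\delta qT,\qquad\Delta(U_{V_l};Z_l)\le\delta qT.
\]

Let $\Gamma_{lk}$ be the gains of $\N'$ over $T$ slots. For $l\ne k$, they vanish unless $l$ lies below $k$. The selected receiver of type $k$ hears the sum of $\Gamma_{kk}X_k$, the terms $\Gamma_{lk}Z_l$ with $l$ below $k$, and the remaining interference. All these summands are independent. Fano's inequality, \eqref{eq:p1} and Lemma~\ref{lem:code} give
\[
(1-\eta)R_kT-1\le\rho_k+n\delta qT=\rho_k+\epsilon T .
\]
The vector $(\rho_k/T)_k$ lies in $\mc L(\N')=\mc L(\N)$, and we conclude as before.
\end{proof}

\noindent\emph{The worst single-hop loss:}
Consider a single-hop channel whose users form $h$ classes, with no interference inside a class. No user's rate can exceed the rank of its direct link. Time sharing gives every user $1/h$ of that rank, in either direction. Hence
\begin{equation}
\mc C(\N)\subseteq h\,\mc C(\N'). \label{eq:h}
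\end{equation}
The levels of a tree channel are such classes. The next theorem shows that the factor in \eqref{eq:h} cannot be lowered for any $h$. The \emph{symmetric capacity} is the largest rate that all users can achieve at once.

\begin{theorem}\label{thm:tight}
Let $h\ge2$ and $0<\epsilon<1$. For every sufficiently large prime $p$, there is a tree channel over $\F_p$ with $h$ levels, general gain matrices, and direct links of rank one, whose symmetric capacity is at least $1-\epsilon$, while that of its reciprocal is at most $1/h+\epsilon$.
\end{theorem}

\begin{proof}
Let $L=\lceil3/\epsilon\rceil$, and choose an integer $B>L$ such that $1/(h(1-L/B))\le1/h+\epsilon/2$. Let $\beta=\lfloor p^{1/L}\rfloor$, with $p$ large enough that $\beta\ge hLB^L$. Take the complete $B$-ary tree with $h$ levels, and number the children of each vertex $1,\dots,B$.

User $i$ transmits the $L$ coefficients of a polynomial $P_i$ over $\F_p$ of degree less than $L$. Its receiver hears the single symbol
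\[
P_i(\beta)+\sum_{j\text{ above }i}P_j(a_{ji}),
\]
where $a_{ji}$ is the number of the child of $j$ that leads to $i$. The gains are padded with zero rows to make them square. Call this channel $\N$.

Let each user set its two lowest coefficients to zero and choose the others in $\{0,\dots,\beta-1\}$. As an integer, $P_i(\beta)$ is a multiple of $\beta^2$ and is at most $\beta^L-\beta^2$. The interference is less than $hL\beta B^L\le\beta^2$. So nothing wraps around modulo $p$, and the receiver reads off its digits. The rate is $(L-2)\log\beta$, which exceeds $1-\epsilon$ for large $p$.

Now take a linear code of length $T$. The $T$ polynomials sent by user $i$ are the entries of $A_i(t)W_i$, where $A_i(t)$ is a $T\times\ell_i$ polynomial matrix of degree less than $L$. The interference at receiver $i$ fills the space
\[
J_i=\sum_{j\text{ above }i}\operatorname{im}A_j(a_{ji})\subseteq\F_p^T .
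\]
Let $\pi$ be the projection modulo $J_i$. Decodability means that $\pi A_i(\beta)$ has rank $\ell_i$. Hence some $\ell_i\times\ell_i$ minor of $\pi A_i(t)$ is a nonzero polynomial, of degree at most $L\ell_i$. At a point $a$, this minor vanishes to order at least $\ell_i-\rank\pi A_i(a)$. So some $a\in\{1,\dots,B\}$ has $\rank\pi A_i(a)\ge(1-L/B)\ell_i$. If $i$ is not a leaf, its child $i'$ with that number satisfies
\[
\dim J_{i'}\ge\dim J_i+(1-L/B)\ell_i .
\]

Follow such children from the root to a leaf, where $\dim J_i+\ell_i\le T$. Along this path, $(1-L/B)\sum_i\ell_i\le T$. Thus the symmetric linear rate is at most $1/h+\epsilon/2$. Theorem~\ref{thm:tree}, applied with $\epsilon/2$, shows that $\N[m]$ is the required channel.
\end{proof}

For $h=2$, Theorem~\ref{thm:tight} concerns the first pair of channels in the introduction. With shift gains their capacity regions are equal \cite{BPT}. With general gains, their symmetric capacities can differ by a factor arbitrarily close to $2$, and by no more.

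\smallskip\noindent\emph{Binary channels:}
The one-to-many and many-to-one regions can differ over $\F_2$ as well. Let the root transmit $x\in\F_2^3$ and one bit $f_a$ for each nonzero $a\in\F_2^3$. Its own receiver hears $x$. There are eight leaves, each with a direct link of three bits. Leaf $a$ suffers the interference $(x\bmod a,\,f_a)$, where $x\bmod a$ consists of two bits. The last leaf suffers the interference $x+\sum_af_a\,a$.

Let $f_a=1$ exactly when $x\in\{0,a\}$. Then $f_a$ is a function of $x\bmod a$, so leaf $a$ can receive one bit on its third coordinate. Also $\sum_af_a\,a=x$ for every $x$, so the last leaf suffers no interference. This achieves the rates $(3;1,\dots,1;3)$.

Suppose that a linear code of length $T$ comes within $\gamma$ of each of these rates. Then $x$ ranges over a subspace $V\subseteq\F_2^3\otimes\F_2^T$ of codimension at most $\gamma T$, and each $f_a$ is a linear function of $x$. The interference at leaf $a$ has dimension at most $(2+\gamma)T$, while $x\bmod a$ alone has dimension at least $(2-\gamma)T$. Hence there is a linear map $F_a$ such that $f_a=F_a(x\bmod a)$ on a subspace of codimension at most $2\gamma T$ in $V$. The interference at the last leaf has dimension at most $\gamma T$. Therefore the map
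\[
\Phi(x)=x+\sum_aa\otimes F_a(x\bmod a)
\]
on $\F_2^3\otimes\F_2^T$ has rank at most $(1+14+1)\gamma T$.

Now add the three diagonal $T\times T$ blocks of $\Phi$. The term indexed by $a$ is a sum of matrices $(a\mu\tp)\otimes K$ with $\mu\tp a=0$, so it contributes nothing. The result is $3I=I$, which has rank $T$. Thus $T\le48\gamma T$. By Theorem~\ref{thm:tree} with $\epsilon<1/48$, the binary one-to-many channel $\N[m]$ achieves rates that no code achieves on its many-to-one reciprocal.

\appendix

\noindent\emph{Proof of Lemma~\ref{lem:sum}:}
For independent copies of $X$ and $Y$, the entropic Ruzsa distance is
\[
d[X;Y]=H(X-Y)-\tfrac12H(X)-\tfrac12H(Y).
\]
We use the following case of \cite[Theorem~1.3]{GGMT2}. There is a constant $K_p$, depending only on $p$, such that for any random vectors $X,Y$ in a finite-dimensional $\F_p$-space, some subspace $V$ satisfies $d[X;U_V]\le K_p\,d[X;Y]$. Taking $X=Z$ and $Y=-Z$ gives
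\begin{equation}
\Delta(Z;U_V)+\Delta(U_V;Z)\le2K_p\,\Delta(Z;Z). \label{eq:PFR}
\end{equation}

Choose integers $k\ge4K_p/\delta$ and $m\ge2^{k+1}/\delta$, and put $S_r=X_1+\dots+X_r$. By \eqref{eq:p1},
\[
\sum_{r=1}^m\Delta(X_r;S_m)\le\sum_{r=1}^m\big(H(S_r)-H(S_{r-1})\big)\le M .
\]
So some $r$ has $\Delta(X_r;S_m)\le M/m$.

Let $Z_j$ be the sum of $2^j$ independent copies of $X_r$. The entropies $H(Z_0),\dots,H(Z_k)$ lie in $[0,M]$. So some $j<k$ has
\[
\Delta(Z_j;Z_j)=H(Z_{j+1})-H(Z_j)\le M/k .
\]
Let $V$ be given by \eqref{eq:PFR} for $Z=Z_j$. Then
\[
H(X_r\bmod V)\le H(Z_j\bmod V)\le\delta M/2 .
\]
Finally, by \eqref{eq:p4} and \eqref{eq:p3},
\begin{align*}
\Delta(U_V;S_m)&\le\Delta(U_V;Z_j)+\Delta(Z_j;S_m)\\
&\le\delta M/2+2^kM/m\le\delta M. \tag*{$\Box$}
\end{align*}

\noindent\emph{Proof of Lemma~\ref{lem:color}:}
Call a coloring \emph{bad} if no cell has the stated property. We construct hierarchies $\mc H_j$ in which every bad coloring uses at least $j$ colors. Then $\mc H_{\kappa+1}$ proves the lemma. Let $\mc H_1$ be a single cell.

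To form $\mc H_{j+1}$, take $j$ rows of $m|\mc A|$ disjoint copies of $\mc H_j$. In each row, assign each label to $m$ of the copies. For every way of choosing one cell from each copy, add a new cell whose children are the chosen cells. The arc to a child carries the label of its copy. The children of a new cell lie in different copies, so $\mc H_{j+1}$ is a hierarchy.

Suppose that a bad coloring of $\mc H_{j+1}$ uses only the colors $1,\dots,j$. By induction, every copy of $\mc H_j$ contains all of these colors. For each $i$, choose a cell of color $i$ from every copy in row $i$. The corresponding new cell has some color $i\le j$. Its children in row $i$ then show that the coloring is not bad, a contradiction. \hfill$\Box$

\end{document}
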